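\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{assumpA}{Assumption A$(\omega)$}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\dH}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\title[Limits of transformed Langevin sampling]{Limits of Transformed Langevin Sampling for Perturbed Student Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Transformed Unadjusted Langevin Algorithm (TULA) samples an isotropic heavy-tailed density by changing variables so that the density becomes smooth and light-tailed. We study what a change of variables can achieve without isotropy. The targets are small smooth perturbations of the Student distribution with $\kappa$ degrees of freedom, in a fixed dimension $d\ge2$. The map is any $\mathcal C^3$ diffeomorphism of $\R^d$, and it may be learned from $c\,\epsilon^{-(d-1)/\kappa}$ queries. Its cost is the smoothness constant of the transformed potential, multiplied by the time the transformed diffusion needs to reach total variation error $\epsilon$ from every warm start. If smoothness is required everywhere, the optimal worst-case cost is $\epsilon^{-2/\kappa}$ up to logarithms, and the identity map attains it. If smoothness is required only outside a set of mass $\epsilon$, the optimal cost is $\epsilon^{-2(d-1)/(d\kappa)+o(1)}$. This is attained by maps that crumple spheres, and by no isotropic map. With step size at most half the inverse of the global smoothness constant, TULA needs $\Omega(\epsilon^{-1/\kappa})$ iterations. In contrast, a discretized It\^o diffusion with hyperbolic geometry needs $\tilde O(\epsilon^{-2})$ gradient evaluations for every $\kappa>0$.
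\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^d\to\R$ be a potential, and suppose that we want a sample from $\pi\propto e^{-f}$. Langevin methods are slow when $\pi$ has polynomial tails. For the Student distribution with $\kappa$ degrees of freedom, the Langevin diffusion needs time $\tilde\Omega(\epsilon^{-2/\kappa})$ to reach total variation error $\epsilon$ \cite{HMBE24}.

He, Balasubramanian and Erdogdu \cite{HBE22}, building on \cite{JG12}, avoid this slowdown by changing variables. If $h$ is a diffeomorphism of $\R^d$ and $X\sim\pi$, then $h^{-1}(X)$ has density
\[
\pi_h\propto e^{-f_h},\qquad f_h=f\circ h-\log|\det\nabla h| .
\]
The transformed diffusion and its Euler discretization are
\begin{align}
dY_t&=-\nabla f_h(Y_t)\,dt+\sqrt2\,dW_t,\label{eq:diff}\\
y_{n+1}&\sim\mathcal N\big(y_n-\gamma\nabla f_h(y_n),\,2\gamma I_d\big).\label{eq:tula}
\end{align}
The Transformed Unadjusted Langevin Algorithm (TULA) runs \eqref{eq:tula} and outputs $h(y_n)$. Its analysis needs $\nabla f_h$ to be Lipschitz and $\pi_h$ to be light-tailed. In \cite{HBE22} both properties are obtained for classes of isotropic targets, including the Student distribution. The power of $1/\epsilon$ in the complexity then no longer depends on $\kappa$.

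That paper points to three ways of going further. It suggests that mild regularity conditions could replace isotropy \cite[Section 3.1]{HBE22}. It mentions learned maps, for which oracle complexity results were missing \cite[Section 1.1]{HBE22}. It also proposes transformations as a recipe for designing It\^o diffusions \cite[Section 3.3]{HBE22}. We establish limits in all three directions.

No lower bound can hold for all maps and one known smooth target, because an exact transport makes that target Gaussian. The meaningful question is what can be done with limited information about the target. We take the Student potential in a fixed dimension $d\ge2$, add a small smooth perturbation, and let an arbitrary randomized procedure query the result before it chooses a $\mathcal C^3$ diffeomorphism $h$. Our findings are as follows.

\begin{enumerate}
\item If the perturbation and its first two (weighted) derivatives decay like $|x|^{-\omega}$ with $\omega>2$, the map of \cite{HBE22} still works. If $\omega<2$, no finite number of queries suffices to find a map that gives both a Lipschitz gradient and light tails (Theorem~\ref{thm:threshold}).

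\item For bounded perturbations we find the optimal exponent of the cost, defined as the smoothness of $f_h$ times the warm-start mixing time of \eqref{eq:diff} (Theorems~\ref{thm:lower} and~\ref{thm:upper}). With at most $c\,\epsilon^{-(d-1)/\kappa}$ queries, the optimal worst-case costs are the following, up to factors $\epsilon^{o(1)}$.
\[
\begin{array}{l|l|l|l}
\text{maps}&\text{smoothness required}&\text{cost}&\text{attained by}\\ \hline
\text{all}&\text{everywhere}&\epsilon^{-2/\kappa}&\text{the identity}\\
\text{isotropic}&\text{off a set of mass }\epsilon&\epsilon^{-2/\kappa}&\text{the identity}\\
\text{all}&\text{off a set of mass }\epsilon&\epsilon^{-2(d-1)/(d\kappa)}&\text{a crumpling map}
\end{array}
\]
In our oracle model, a constant factor more queries reduces the last cost to $O(\log(1/\epsilon))$.

\item With the same query budget and a step size at most half the inverse global smoothness, TULA needs $\Omega(\epsilon^{-1/\kappa})$ iterations from the worst warm start (Theorem~\ref{thm:tula}). A discretized It\^o diffusion with diffusion matrix $I_d+xx^T$ needs only $\tilde O(\epsilon^{-2})$ gradient evaluations on the same targets (Proposition~\ref{prop:ito}).

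\item The obstruction also occurs for independent Student coordinates in an unknown orthonormal basis. A single map that keeps all these targets uniformly smooth cannot lighten their tails on average (Proposition~\ref{prop:product}).
\end{enumerate}

The reason is geometric. A sample of accuracy $\epsilon$ must reach radius $R\approx\epsilon^{-1/\kappa}$, where the perturbation has about $R^{d-1}$ independent features. Keeping $f_h$ smooth requires unit room for each unknown feature. Packing them into $\R^d$ requires radius $R^{(d-1)/d}$. If smoothness must hold out to infinity, then the rays through these features must also cross an enclosing sphere side by side, and this requires radius $R$.

These are bounds on a method, and they do not say that the sampling problem is hard. Rejection sampling with function values handles our perturbed targets with $O(\log(1/\epsilon))$ queries. Except in Proposition~\ref{prop:product}, we do not track the dependence on $d$.

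\subsection{Related Work}
The closest lower bounds concern $h=\mathrm{id}$. The time bound quoted above is from \cite{HMBE24}, whose strategy of comparing tail probabilities we follow. Upper bounds and slow-start lower bounds under weak Poincar\'e inequalities are proved in \cite{MFH23}. We are not aware of an earlier lower bound for Langevin sampling that covers all diffeomorphisms.

A map from a light-tailed to a heavy-tailed law must have a large derivative \cite{JKYB20,ZMS23,TLEB26}. This alone does not obstruct TULA, since the maps of \cite{HBE22} have unbounded derivatives and still give a smooth $f_h$. Samplers that move the target to a sphere or a ball are analyzed in \cite{YLR24,GLRY26,BM26,MFY26}. Their uniform ergodicity results concern gradient-free kernels, and they lie outside our model. The need for more regularity with Langevin kernels is noted in \cite[Remark 3.4]{BM26}. It\^o diffusions for heavy-tailed targets are discretized in \cite{HFBE24}.

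Several of our tools are borrowed. Hiding perturbations in many cells is standard in query lower bounds; see for instance \cite{HZ25}. Lemma~\ref{lem:area} is in the spirit of the length--area method \cite{Vai71}. Our crumpling map uses iterated corrugations in the manner of Nash \cite{Nas54}. It is a smooth relative of quasiconformal maps that raise Hausdorff dimension \cite{GV73,Mey10}. The Girsanov comparisons follow \cite{Dal17,CEL21}. Lemma~\ref{lem:hardy} is a variant of the weighted inequalities of \cite{BL09}, and Lemma~\ref{lem:mix} combines ideas from \cite{RW01,CGR10}.

\subsection{Organization}
Section~\ref{sec:prelim} collects notation and standard facts, and Section~\ref{sec:model} describes the model. The main results are in Section~\ref{sec:results}. Section~\ref{sec:ito} treats It\^o diffusions and Section~\ref{sec:example} treats product targets. All proofs are in Section~\ref{sec:proofs}.

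\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} Fix $d\ge2$, $\kappa>0$ and $a\in(0,1]$. The positive constants $c,C$ depend only on these three numbers and may change between lines. The accuracy $\epsilon$ is always below a constant of the same kind. We write $X\asymp Y$ for $cY\le X\le CY$, and
\[
\jb x=(1+|x|^2)^{1/2},\qquad \hat x=x/|x|,\qquad A(x)=I_d+xx^T,\qquad \alpha=\frac{d-1}{d}.
\]
The operator norm is $\|\cdot\|$, and $\sigma$ is the uniform probability measure on the unit sphere. A law $\rho_0$ is a \emph{warm start} for $\mu$ if $\rho_0\le2\mu$.

\smallskip
\noindent\textbf{Hyperbolic geometry.} With the Riemannian metric $A^{-1}$, the space $\R^d$ is hyperbolic space, through the hyperboloid chart $x\mapsto(\jb x,x)$. Its volume element is $dx/\jb x$. Its distance $\dH$ satisfies
\begin{equation}\label{eq:cosh}
\cosh\dH(x,x')=\jb x\jb{x'}-x\cdot x'\ge1+\tfrac12|x||x'|\,|\hat x-\hat x'|^2,
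\end{equation}
and $\log\jb x$ is $1$-Lipschitz for $\dH$. For each $z$ we fix an isometry $T_z$ with $T_z(z)=0$. The Riemannian gradient of $u$ has length $|A^{1/2}\nabla u|$, and its Riemannian Hessian is $\nabla^2u+(x\cdot\nabla u)A^{-1}$. Hence
\[
[u](x):=\max\big\{|u|,\ |A^{1/2}\nabla u|,\ \|A^{1/2}\nabla^2u\,A^{1/2}\|\big\}(x)
\]
satisfies $[u\circ T](x)\le4[u](Tx)$ for every isometry $T$.

\smallskip
\noindent\textbf{Standard facts.} We use the following results.
\begin{itemize}
\item[(F1)] (Davies--Gaffney \cite{Dav92}.) Let $P_t$ be the semigroup of \eqref{eq:diff}. If $U$ and $V$ are at Euclidean distance $D$, then $\int_UP_t1_V\,d\pi_h\le\sqrt{\pi_h(U)\pi_h(V)}\,e^{-D^2/(4t)}$.
\item[(F2)] (Girsanov and Pinsker.) Let two well-posed stochastic differential equations have the same initial law and the same noise $\sqrt2\,\Sigma(X_s)dW_s$. Suppose that their drifts differ by $\Sigma(X_s)\Delta_s$, where $\Delta$ is a bounded predictable functional of the path. Then the squared total variation distance between their laws on $[0,t]$ is at most $\frac18\E\int_0^t|\Delta_s|^2ds$, with the expectation taken under either law. The same holds for the equations stopped on leaving an open set.
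\item[(F3)] (\cite{BGL14}.) A logarithmic Sobolev inequality implies a Poincar\'e inequality, which implies that all moments are finite. Adding a function bounded by $1$ to the potential changes either constant by at most a factor $e^2$.
\end{itemize}

\section{Targets, Transformations and Cost}\label{sec:model}

\subsection{Targets}
Let $f_0=(d+\kappa)\log\jb x$, and let $\pi_0\propto e^{-f_0}$ be the Student distribution.

\begin{assumpA}
The potential is $f=f_0+u$, where $u\in\mathcal C^\infty(\R^d)$ and $[u](x)\le a\jb x^{-\omega}$ for all $x$. Here $\omega\ge0$.
\end{assumpA}

Thus $u$ varies on scale $1$ along spheres and on scale $|x|$ along rays. The amplitude $a$ may be as small as we like. Every such target satisfies
\begin{equation}\label{eq:basic}
e^{-2}\le\pi/\pi_0\le e^2,\qquad |A^{1/2}\nabla f|\le C,\qquad\|A^{1/2}\nabla^2f\,A^{1/2}\|\le C .
\end{equation}
For $r\ge1$, the density of $|X|$ under $\pi$ is comparable to $r^{-1-\kappa}$.

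\subsection{Learned transformations}
A \emph{transformation} is a $\mathcal C^3$ diffeomorphism of $\R^d$ onto itself. It is \emph{isotropic} if it has the form $h(y)=g(|y|)\hat y$.

\begin{definition}[Design procedure]
A query at $x$ returns the restriction of $f$ to $\{x':\dH(x,x')\le1\}$. A design procedure is a measurable, possibly randomized rule that makes finitely many adaptive queries and then outputs a transformation $h$.
\end{definition}

One query reveals the value and all derivatives of $f$ at $x$, so our lower bounds also hold for the usual oracles. The procedure knows $d,\kappa,a,\omega,\epsilon$ and has unlimited computing power. A map given in closed form uses no queries.

\subsection{Cost}
Let $t_h(\epsilon)$ be the infimum of the times $t$ at which \eqref{eq:diff} is within total variation $\epsilon$ of $\pi_h$ from every warm start. We measure smoothness in two ways:
\[
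L_h=\sup_y\|\nabla^2f_h(y)\|,\qquad
L_h(\epsilon)=\inf\big\{L:\ \pi_h(\|\nabla^2f_h\|>L)\le\epsilon\big\}.
\]
The first is the constant used in \cite{HBE22}. The second ignores a set of mass $\epsilon$. The \emph{costs} of $h$ are $L_h\,t_h(\epsilon)$ and $L_h(\epsilon)\,t_h(\epsilon)$. They count the steps of size $1/L$ needed to cover the mixing time, and rescaling $y$ does not change them.

\section{Main Results}\label{sec:results}

\subsection{How far isotropy can be relaxed}
For $0\le\omega<2$, Section~\ref{sec:random} constructs a probability law $\mathsf P_\omega$ on the potentials satisfying Assumption A$(\omega)$. It depends neither on $\epsilon$ nor on the procedure. Probabilities below refer to the target and to the randomness of the procedure.

\begin{theorem}\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(a)] Let $0\le\omega<2$, let $f\sim\mathsf P_\omega$, and let $h$ be the output of any design procedure. Almost surely,
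\[
L_h=\infty\qquad\text{or}\qquad\int|y|^{2\kappa/(2-\omega)}\,\pi_h(dy)=\infty .
\]
\item[(b)] Let $\omega>2$, and let $h$ be the map of \cite[Section 6]{HBE22}. For every $f$ satisfying Assumption A$(\omega)$, we have $L_h<\infty$ and $\pi_h$ satisfies a logarithmic Sobolev inequality.
\end{enumerate}
\end{theorem}

In case (a), a Lipschitz gradient rules out the Poincar\'e inequality, the logarithmic Sobolev inequality and stretched exponential tails. The guarantees of \cite{HBE22} for TULA are therefore unavailable, whatever map is chosen. We do not treat $\omega=2$.

\subsection{Bounds along the transformed diffusion}
From now on $\omega=0$.

\begin{theorem}\label{thm:lower}
Let $f\sim\mathsf P_0$, and let $h$ be the output of a design procedure that makes at most $c\,\epsilon^{-(d-1)/\kappa}$ queries. With probability at least $9/10$, all of the following hold.
\begin{enumerate}
\item[(a)] $L_h\,t_h(\epsilon)\ge c\,\epsilon^{-2/\kappa}/\log(1/\epsilon)$.
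\item[(b)] $L_h(\epsilon)\,t_h(\epsilon)\ge c\,\epsilon^{-2(d-1)/(d\kappa)}/\log(1/\epsilon)$.
\item[(c)] If $h$ is isotropic, then $L_h(\epsilon)\,t_h(\epsilon)\ge c\,\epsilon^{-2/\kappa}/\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}

The next theorem shows that these exponents are optimal, and so is the number of queries in (b).

\begin{theorem}\label{thm:upper}
The following bounds hold uniformly over Assumption A$(0)$.
\begin{enumerate}
\item[(a)] For $h=\mathrm{id}$, we have $L_h\,t_h(\epsilon)\le C\epsilon^{-2/\kappa}\log^2(1/\epsilon)$.
\item[(b)] For every $\delta>0$ there is a smooth transformation $h$, chosen without queries, with
\[
L_h(\epsilon)\,t_h(\epsilon)\le C_\delta\,\epsilon^{-2(d-1)/(d\kappa)-\delta}.
\]
\item[(c)] A design procedure with $C\epsilon^{-(d-1)/\kappa}$ queries achieves $L_h(\epsilon)\,t_h(\epsilon)\le C\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}

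\begin{remark}
The map in (b) depends on $\epsilon$. Its inverse folds the sphere of radius $\epsilon^{-1/\kappa}$ until the sphere nearly fills a ball. By Theorem~\ref{thm:lower}(c) it beats every isotropic map by a power of $1/\epsilon$, although the class of targets is rotation invariant. We make no claim about the cost of evaluating it.
\end{remark}

\subsection{Bounds along TULA}
Call TULA \emph{$\epsilon$-accurate} after $n$ steps if $y_n$ is within total variation $\epsilon$ of $\pi_h$ from every warm start. Equivalently, $h(y_n)$ is within $\epsilon$ of $\pi$. Put $\eta=\gamma L_h$.

\begin{theorem}\label{thm:tula}
\leavevmode
\begin{enumerate}
\item[(a)] In the setting of Theorem~\ref{thm:lower}, the following holds with probability at least $9/10$. Whenever $\eta\le1/2$ and TULA is $\epsilon$-accurate after $n$ steps,
\[
n\eta\,\big(n\eta^2+\log(1/\epsilon)\big)\ge c\,\epsilon^{-2/\kappa}.
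\]
In particular $n\ge c\,\epsilon^{-1/\kappa}$. If also $n\eta^2\le\epsilon^2$, then $n\ge c\,\epsilon^{-2-4/\kappa}/\log^2(1/\epsilon)$.
\item[(b)] For $h=\mathrm{id}$ there are $\gamma$ and $n\le C\epsilon^{-2-4/\kappa}\log^4(1/\epsilon)$ such that, under Assumption A$(0)$, we have $n\eta^2\le\epsilon^2$ and TULA is $\epsilon$-accurate.
\item[(c)] The map of Theorem~\ref{thm:upper}(b) and a step size can be chosen so that, under Assumption A$(0)$, TULA is $\epsilon$-accurate after $n\le C_\delta\,\epsilon^{-2-4(d-1)/(d\kappa)-\delta}$ steps.
\end{enumerate}
\end{theorem}

\begin{remark}
Up to constants, $n\eta^2\le\epsilon^2$ is the step size rule of the usual Girsanov analysis \cite{Dal17}. Under this rule, (a) and (b) match up to logarithms. Part (c) does not contradict (a), because its step size is governed by the smoothness on the region that the chain visits. For larger steps we do not determine the optimal number of iterations, and for $\eta>1/2$ we prove no lower bound.
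\end{remark}

\section{Relation with It\^o Diffusions}\label{sec:ito}

The process $h(Y_t)$ is a reversible It\^o diffusion with diffusion matrix $(\nabla h\nabla h^T)\circ h^{-1}$. The Riemannian metric of such a diffusion is always flat. Allowing curvature removes the obstruction. Let $W'$ be a scalar Brownian motion independent of $W$, and consider
\begin{equation}\label{eq:ito}
dX_t=\big[(1-\kappa)X_t-\nabla u(X_t)-\big(X_t\cdot\nabla u(X_t)\big)X_t\big]dt+\sqrt2\,(dW_t+X_t\,dW'_t).
\end{equation}
Its diffusion matrix is $A$. We discretize it by freezing the vector $\nabla u(X_t)$ and the scalar $X_t\cdot\nabla u(X_t)$ at the start of each step. A step then uses one gradient of $f$ and the solution of a linear equation with known coefficients. We count only gradient evaluations, and take the linear equation to be solved exactly.

\begin{proposition}\label{prop:ito}
Under Assumption A$(0)$ and from any warm start, \eqref{eq:ito} is within total variation $\epsilon$ of $\pi$ at time $C\log(1/\epsilon)$. Its discretization reaches the same accuracy with $C\epsilon^{-2}\log^2(1/\epsilon)$ gradient evaluations.
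\end{proposition}

The exponent does not depend on $\kappa$. For $\kappa<1/2$ it is smaller than the exponent in Theorem~\ref{thm:tula}(a) for every step size with $\eta\le1/2$. Under the rule $n\eta^2\le\epsilon^2$ it is smaller for every $\kappa$.

\section{An Illustrative Example}\label{sec:example}

For an orthogonal matrix $Q$ with columns $q_1,\dots,q_d$, let $\pi^Q\propto e^{-f^Q}$, where
\[
f^Q(x)=\sum_{i=1}^d\varphi(q_i\cdot x),\qquad\varphi(t)=\frac{1+\kappa}{2}\log(1+t^2).
\]
This is the law of independent Student coordinates in the basis $Q$. It does not satisfy Assumption A$(0)$, but $\|\nabla^2f^Q\|\le1+\kappa$.

\begin{proposition}\label{prop:product}
There is a constant $C_\kappa$, independent of $d\ge2$, with the following property. Suppose that a transformation $h$ satisfies $\sup_y\|\nabla^2f^Q_h(y)\|\le L$ for every $Q$. Then for all $y_0\in\R^d$ and $r>0$, with $Q$ Haar distributed,
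\[
\E\,\pi_h^Q(|y-y_0|>r)\ \ge\ \tfrac12\,\pi^{I_d}\big(|x|\ge C_\kappa(1+\sqrt L\,r)\big).
\]
\end{proposition}

In the natural unit of length $L^{-1/2}$, the transformed targets therefore have tails as heavy as the original ones, on average over $Q$.

\section{Proofs}\label{sec:proofs}

\subsection{The random target and two lemmas}\label{sec:random}
Let $\mathcal Z$ be a maximal $1$-separated set for $\dH$. Let $\chi$ be smooth, equal to $1$ near $\{\dH(\cdot,0)\le1\}$, and supported in $\{\dH(\cdot,0)<2\}$. Take independent coefficients $(\beta_z,b_z)$, $z\in\mathcal Z$, uniform on $[-1,1]\times[-1,1]^d$, and set
\[
u(x)=c_0\sum_{z\in\mathcal Z}\jb z^{-\omega}\chi(T_zx)\Big(\tfrac12\beta_z|T_zx|^2+b_z\cdot T_zx\Big).
\]
By volume comparison, each $x$ lies in the support of at most $C$ terms, and $\jb z\asymp\jb x$ for these terms. So for a small constant $c_0$, Assumption A$(\omega)$ always holds. We let $\mathsf P_\omega$ be the law of $f_0+u$. The hyperbolic derivatives of $u$ of every order are bounded, so the lower bounds do not rely on roughness at small scales.

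A query at $x$ is determined by the coefficients with $\dH(z,x)\le3$, and we reveal all of them. Let $\mathcal G$ be generated by the randomness of the procedure, its queries and the revealed coefficients. Then $h$ is $\mathcal G$-measurable. Given $\mathcal G$, the other coefficients are still independent and uniform.

Call a point \emph{fresh} if its hyperbolic distance to every query exceeds $4$. Let $\Theta_R$ be the set of unit vectors $\theta$ such that $s\theta$ is fresh for all $s\ge R$. If $|x|\ge R\ge C$ and $\dH(x,x')\le4$, then $|x'|\ge cR$, and \eqref{eq:cosh} gives $|\hat x-\hat x'|\le C/R$. After $N$ queries we therefore have
\begin{equation}\label{eq:shadow}
\sigma(\Theta_R)\ge1-CNR^{-(d-1)}\qquad(R\ge C).
\end{equation}

For $x=h(y)$, define the \emph{stretch} $S(x)=\|A(x)^{-1/2}\nabla h(y)\|$, and put $\hat h=h/|h|$. The matrix $A(x)^{-1/2}$ is the identity on $x^\perp$ and has determinant $1/\jb x$. Hence
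\begin{equation}\label{eq:stretch}
\|\nabla\hat h(y)\|\le S(x)/|x|,\qquad|\det\nabla h(y)|\le\jb x\,S(x)^d .
\end{equation}
The first lemma says that a large stretch at a fresh point produces a large Hessian.

\begin{lemma}\label{lem:anti}
Let $x=h(y)$ be a $\mathcal G$-measurable fresh point. For every $\tau>0$,
\[
\PP\big(\|\nabla^2f_h(y)\|\le\tau\jb x^{-\omega}S(x)^2\ \big|\ \mathcal G\big)\le C\tau .
\]
\end{lemma}

\begin{proof}
Choose $z\in\mathcal Z$ with $\dH(x,z)\le1$. Its coefficients have not been revealed. Put $k=T_z\circ h$. Since $T_z$ is an isometry and $A\succeq I_d$, there is a unit vector $v$ with $|\partial_vk(y)|\ge S(x)$. Condition also on all coefficients other than $(\beta_z,b_z)$. Since $\chi\circ k=1$ near $y$,
\[
\partial_v^2f_h(y)=m+c_0\jb z^{-\omega}\big(\beta_z|\partial_vk(y)|^2+b'\cdot\partial_v^2k(y)\big),\qquad b'=b_z+\beta_zk(y),
\]
where $m$ is now fixed. The pair $(\beta_z,b')$ has density at most $1$. Also $b'\in[-3,3]^d$, because $|k(y)|\le\sinh1<2$. For each value of $b'$, the event in the statement confines $\beta_z$ to an interval of length $C\tau$. Integrating over $b'$ gives the claim.
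\end{proof}

The second lemma says that few rays can leave the image of a small ball.

\begin{lemma}\label{lem:area}
Let $\Theta$ be a Borel set of unit vectors. Suppose that $\|\nabla\hat h(y)\|\le\Lambda$ whenever $|h(y)|\ge R$ and $\hat h(y)\in\Theta$. Then every closed Euclidean ball $B$ of radius $r$ satisfies
\[
\sigma\{\theta\in\Theta:\ s\theta\in h(B)\text{ for some }s\ge R\}\le(\Lambda r)^{d-1}.
\]
\end{lemma}

\begin{proof}
The set $h(B)$ is compact and its boundary is $h(\partial B)$. For each direction $\theta$ counted above, the last point of the ray in $h(B)$ is therefore $h(y)$ for some $y\in\partial B$ with $|h(y)|\ge R$. So these directions are covered by the image under $\hat h$ of a subset of $\partial B$ on which $\|\nabla\hat h\|\le\Lambda$. By the area formula, this image has area at most $\Lambda^{d-1}$ times the area of $\partial B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}
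(a) Let $\Lambda_*$ be the supremum of $\jb x^{-\omega/2}S(x)$ over fresh points. The fresh set is open and $S$ is continuous. So $\Lambda_*$ is $\mathcal G$-measurable, and near-maximizers can be selected measurably from a countable dense set. On $\{\Lambda_*=\infty\}$, Lemma~\ref{lem:anti} gives $\PP(L_h\le L\mid\mathcal G)=0$ for every $L$. Hence $L_h=\infty$ almost surely on this event.

Suppose that $\Lambda_*<\infty$. By \eqref{eq:shadow}, $\sigma(\Theta_R)\ge3/4$ for all large $R$. By \eqref{eq:stretch}, Lemma~\ref{lem:area} applies to $\Theta_R$ with $\Lambda=2\Lambda_*R^{\omega/2-1}$. Take $B=\{|y|\le r\}$ with $r=1/(2\Lambda)$. For a set of directions of measure at least $1/4$, the ray beyond radius $R$ misses $h(B)$. By \eqref{eq:basic},
\[
\pi_h(|y|>r)\ge cR^{-\kappa}=c\,(4\Lambda_*r)^{-2\kappa/(2-\omega)}
\]
for all large $r$. The moment of order $2\kappa/(2-\omega)$ is therefore infinite.

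(b) This map is isotropic and $\mathcal C^3$, with $g(r)=e^{br^2}$ for large $r$. For the Student potential it gives a Lipschitz gradient and a logarithmic Sobolev inequality \cite[Section 6.1]{HBE22}. The perturbation adds $u\circ h$ to the transformed potential. This function is bounded, so (F3) preserves the inequality. At $x=h(y)$, both $\|\nabla h\|$ and $\|\nabla^2h\|$ are $O(\jb x\log(e\jb x))$. Hence $\|\nabla^2(u\circ h)\|=O(\jb x^{2-\omega}\log^2(e\jb x))$, which is bounded. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}
Let $R=c_1\epsilon^{-1/\kappa}$, and let $\mu$ be $\pi_0$ conditioned on $R\le|x|\le2R$. By \eqref{eq:basic} we can choose $c_1$ so that
\begin{equation}\label{eq:dom}
\pi\ge32d\epsilon\,\mu
\end{equation}
for every target. By \eqref{eq:shadow} we can then choose the constant in the query budget so that $\sigma(\Theta_R)\ge3/4$. Let $r_h>0$ be the smallest radius of a closed ball $B$ with $\mu(h(B))\ge7/8$, and fix such a ball. The number $r_h$ is $\mathcal G$-measurable. We show that a large $r_h$ forces slow mixing, and a small $r_h$ forces a large Hessian.

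\smallskip
\emph{Step 1: mixing time.} Let $m$ be the vector of coordinate medians of $\pi_h$, and let $D=r_h/(2\sqrt d)$. The cube $m+[-D,D]^d$ lies in a ball of radius $r_h/2$. By minimality of $r_h$ and \eqref{eq:dom}, its complement has $\pi_h$-mass at least $4d\epsilon$. So for some coordinate $i$ and some sign, the half-spaces
\begin{equation}\label{eq:UV}
U=\{\pm(y_i-m_i)\le0\},\qquad V=\{\pm(y_i-m_i)\ge D\}
\end{equation}
satisfy $\pi_h(U)=1/2$ and $\pi_h(V)\ge2\epsilon$. From the warm start $\rho_0=2\pi_h1_U$, (F1) gives
\begin{equation}\label{eq:DG}
\PP(Y_t\in V)\le2e^{-D^2/(4t)}.
\end{equation}
Accuracy $\epsilon$ requires the left side to be at least $\epsilon$. Hence
\begin{equation}\label{eq:time}
t_h(\epsilon)\ge c\,r_h^2/\log(1/\epsilon).
\end{equation}

\emph{Step 2: global smoothness.} The directions of the points of $h(B)\cap\{|x|\ge R\}$ have measure at least $7/8$. Those that lie in $\Theta_R$ have measure at least $5/8$. If $S\le R/(2r_h)$ at all fresh points, then \eqref{eq:stretch} and Lemma~\ref{lem:area} would bound this measure by $1/2$. So some fresh point has $S>R/(2r_h)$. Lemma~\ref{lem:anti}, with a small constant $\tau$, shows that with probability at least $0.97$,
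\begin{equation}\label{eq:Lr}
L_h\,r_h^2\ge cR^2 .
\end{equation}
Together with \eqref{eq:time}, this proves (a).

\smallskip
\emph{Step 3: smoothness off a small set.} Suppose that $\Lambda$ is $\mathcal G$-measurable and that the set $\mathcal W$ of fresh points with $S\ge\Lambda$ has $\mu(\mathcal W)\ge1/2$. By Lemma~\ref{lem:anti} and Fubini's theorem,
\[
\E\big[\mu\{x\in\mathcal W:\|\nabla^2f_h(h^{-1}x)\|\le\tau\Lambda^2\}\ \big|\ \mathcal G\big]\le C\tau .
\]
For a small constant $\tau$, this measure is at most $1/4$ with conditional probability at least $0.97$. In that case \eqref{eq:dom} gives $\pi_h(\|\nabla^2f_h\|>\tau\Lambda^2)\ge8d\epsilon$, and so $L_h(\epsilon)\ge\tau\Lambda^2$. It remains to find suitable values of $\Lambda$.

The density of $\mu$ is at most $CR^{-d}$. By \eqref{eq:stretch} and a change of variables,
\[
\mu\{x\in h(B):S(x)<\Lambda\}\le CR^{-d}\cdot R\Lambda^d\cdot r_h^d .
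\]
This is at most $1/8$ for $\Lambda=cR^\alpha/r_h$. Then $\mu(\mathcal W)\ge\frac78-\frac18-\frac14=\frac12$, and (b) follows from \eqref{eq:time}.

If $h$ is isotropic, then also $\mu(h(-B))\ge7/8$. The set $B\cap(-B)$ lies in $\{|y|\le r_h\}$, and its image has $\mu$-mass at least $3/4$. An isotropic map stretches tangential directions by $|x|/|y|$, so $S\ge R/r_h$ at $\mu$-almost every point of this image. We may therefore take $\Lambda=R/r_h$, which proves (c). The three failure probabilities add up to less than $1/10$. \qed

\subsection{The crumpling map}

\begin{lemma}\label{lem:crumple}
Let $\delta>0$ and $R\ge2$, and put $s(z)=\max\{\,||z|-1|,\ 1/R\,\}$. There is a smooth diffeomorphism $F$ of $\R^d$ such that, for $|z|\le2$ and $k=1,2,3$,
\[
\|\nabla^kF(z)\|\le C_\delta R^\delta s(z)^{\alpha-k},\qquad\|\nabla F(z)^{-1}\|\le C_\delta R^\delta s(z)^{1-\alpha}.
\]
\end{lemma}

\begin{proof}
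We write points as $(\xi,\zeta)$, where $\zeta\in\R$ is the last coordinate. Call a diffeomorphism $E$ \emph{admissible} if it is the endpoint of a smooth family of diffeomorphisms $(E_\vartheta)_{0\le\vartheta\le1}$ with $E_0=\mathrm{id}$, all equal to the identity on $\{|\zeta|\ge1\}$ and all commuting with one full lattice of translations in $\xi$. Let $\lambda$ be a large parameter.

\smallskip
\emph{Step 1: a planar fold.} Consider a smooth curve that runs alternately up and down along vertical segments on the lines $\xi\in\mathbb Z$, centered at $\zeta=0$. Consecutive segments are joined by congruent copies of one fixed U-turn, along which $\xi$ increases. Choose the segments so that one segment and one turn have total length $\lambda$. The curve then lies in $\{|\zeta|\le\lambda/2\}$. There is $c_2\le1/4$, independent of $\lambda$, such that its closed normal tube of radius $c_2$ is embedded and its curvature is at most $1/(2c_2)$.

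Shrink the curve by the factor $\lambda$ and parametrize it with speed $\lambda$. This gives a curve $\Gamma$ with $\Gamma(\xi+2/\lambda)=\Gamma(\xi)+(2/\lambda,0)$. Let $\mathbf n$ be its left unit normal, and put $w=c_2/\lambda$. The map
\[
P(\xi,\zeta)=\Gamma(\xi)+\zeta\,\mathbf n(\xi),\qquad|\zeta|\le w,
\]
is an embedding. Its derivative is a rotation times $\operatorname{diag}(\lambda',1)$, with $\lambda'\in[\lambda/2,2\lambda]$.

This embedding is isotopic to the inclusion through periodic embeddings into $\{|\zeta|<1\}$. Indeed, we can narrow the tube, straighten its core through the curves $(1-\vartheta)(\xi,0)+\vartheta\Gamma(\xi)$, which are graphs for $\vartheta<1$, and widen the tube again. An isotopy of a compact submanifold of a manifold without boundary extends to a compactly supported ambient isotopy \cite[Chapter 8, Theorem 1.3]{Hir76}. Applying this on the cylinder $(\R/\frac2\lambda\mathbb Z)\times(-1,1)$ and lifting, we extend $P$ to an admissible diffeomorphism of the plane.

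\smallskip
\emph{Step 2: expanding a slab in all directions.} For $1\le i<d$, let $P_i$ act on the coordinates $(\xi_i,\zeta)$ by $w^{i-1}P(\cdot/w^{i-1})$. Let $P_d$ be an increasing diffeomorphism of the coordinate $\zeta$, equal to $\lambda\zeta$ for $|\zeta|\le w^d$ and to $\zeta$ for $|\zeta|\ge w^{d-1}$. Then $E=P_1\circ\dots\circ P_d$ is admissible.

Each $P_i$ preserves the slab $\{|\zeta|\le w^{i-1}\}$. So if the input of $E$ has $|\zeta|\le w^d$, then each $P_i$ is evaluated in $\{|\zeta|\le w^i\}$. There $\nabla P_i=O_i\Lambda_i$, where $\Lambda_i$ multiplies the $i$th coordinate by a number in $[\lambda/2,2\lambda]$, $O_i$ rotates the $(\xi_i,\zeta)$ plane, and $O_d=I_d$. Since $\Lambda_i$ commutes with $O_j$ for $j>i$, we get $\nabla E=O_1\cdots O_d\,\Lambda_1\cdots\Lambda_d$. With
\[
M=w^{-d}=(\lambda/c_2)^d,
\]
all singular values of $\nabla E$ on $\{|\zeta|\le1/M\}$ therefore lie in $[\lambda/2,2\lambda]$.

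\smallskip
\emph{Step 3: transfer to the sphere.} Fix a unit vector $v$ and $\varsigma>0$. Parametrize each of the two open hemispheres bounded by $v^\perp$ stereographically, as $\theta(\xi)$ with $|\xi|<1$. Use the coordinates $z=(1+\zeta)\theta(\xi)$ for $|\zeta|<1/2$. Let $\chi_1$ be a smooth function with values in $[0,1]$, compactly supported in $\{|\xi|<1\}$, and equal to $1$ where $|v\cdot\theta(\xi)|\ge\varsigma$. In each chart consider
\[
(\xi,\zeta)\mapsto\tau E_{\chi_1(\xi)}(\xi/\tau,\zeta/\tau).
\]
By periodicity, the derivatives of $E_\vartheta$ and the matrices $(\nabla E_\vartheta)^{-1}$ are bounded. The derivative of the displayed map is $\nabla E_{\chi_1(\xi)}+O(\tau)$. So for $\tau\le\bar\tau(\lambda,\varsigma)$ it is a local diffeomorphism of $\R^d$ that equals the identity outside $\operatorname{supp}\chi_1\times[-\tau,\tau]$. It is proper, hence a covering map, hence a diffeomorphism.

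The two charts together give a diffeomorphism $G_{v,\tau}$ of the $z$-space. Write $\mathcal S(\tau)=\{||z|-1|\le\tau\}$. After decreasing $\bar\tau$, we have the following properties.
\begin{enumerate}
\item[(i)] $G_{v,\tau}$ is the identity outside $\mathcal S(\tau)$, and it moves points by at most $K\tau$.
\item[(ii)] $\|\nabla^kG_{v,\tau}\|\le K\tau^{1-k}$ for $k=1,2,3$, and $\|(\nabla G_{v,\tau})^{-1}\|\le K$.
\item[(iii)] At points $z\in\mathcal S(\tau/M)$ with $|v\cdot\hat z|>\varsigma$, the singular values of $\nabla G_{v,\tau}$ lie in $[\lambda/C_3,C_3\lambda]$.
\end{enumerate}
Here $C_3\ge1$ depends only on $d$. The constant $K\ge1$ depends only on $d$ and $\lambda$, because the first three derivatives of $\chi_1(\tau\,\cdot)$ are at most $1$ for small $\tau$.

\smallskip
\emph{Step 4: iteration.} Property (iii) fails near an equator, so we change the equator from one scale to the next. Choose $m\ge d$ unit vectors $v_0,\dots,v_{m-1}$, any $d$ of them linearly independent. By compactness there is $\varsigma>0$ such that no unit vector $\theta$ has $|v_l\cdot\theta|\le2\varsigma$ for $d$ different indices $l$. Put $\tau_j=M^{-j}$ and $J=\lfloor\log R/\log M\rfloor$. Choose $j_0$ so that $\tau_{j_0}\le\bar\tau$ and $4K\sum_{j\ge j_0}\tau_j\le\varsigma$. Let $G_j=\mathrm{id}$ for $j<j_0$, let $G_j=G_{v_{j\bmod m},\tau_j}$ for $j\ge j_0$, and define
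\[
F=G_0\circ G_1\circ\dots\circ G_J .
\]

Fix $z$ with $|z|\le2$, and let $i\le J$ be the largest index with $z\in\mathcal S(\tau_i)$. Then $\tau_i/M\le s(z)\le\tau_i$. Near $z$ we have $F=H_0$, where $H_l=G_l\circ\dots\circ G_i$. By (i), each $G_j$ with $j_0\le j<i$ is evaluated at a point of $\mathcal S(\tau_{j+1})$ whose direction is within $\varsigma$ of $\hat z$. So (iii) applies to all but at most $b=j_0+1+d(J/m+1)$ of the factors.

Let $a_j=C_3\lambda$ when (iii) applies and $a_j=K$ otherwise. Put $\Pi_l=a_l\cdots a_i$ and $\Xi=C_3^{J+1}(K\lambda)^b$. Then
\[
\|\nabla H_l\|\le\Pi_l\le\Xi\lambda^{i-l+1},\qquad\|(\nabla H_0)^{-1}\|\le\Xi\lambda^{-i-1}.
\]
For the higher derivatives, put $X_l=\|\nabla^2H_l\|/\Pi_l$ and $X'_l=\|\nabla^3H_l\|/\Pi_l$, with $H_{i+1}=\mathrm{id}$ and $\Pi_{i+1}=1$. Since $\lambda\le M$, we have $\Pi_{l+1}/\tau_l\le\Xi/\tau_i$. The chain rule and (ii) give
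\[
X_l\le X_{l+1}+K\,\frac{\Xi}{\tau_i},\qquad
X_l'\le X'_{l+1}+3K\,\frac{\Xi}{\tau_i}\,X_{l+1}+K\Big(\frac{\Xi}{\tau_i}\Big)^2 .
\]
Hence $\|\nabla^kF(z)\|\le4\,\Xi\lambda^{i+1}\big((J+1)K\Xi/\tau_i\big)^{k-1}$ for $k=1,2,3$.

Finally, $\lambda^i=c_2^i\tau_i^{-1/d}$ and $\alpha-1=-1/d$. So the claimed bounds hold with $C(\lambda)(J+1)^2\Xi^3c_2^{-J}$ in place of $C_\delta R^\delta$. Moreover,
\[
\log\big(\Xi^3c_2^{-J}\big)\le C(\lambda,m)+\Big(\frac{\log(C_3^3/c_2)}{\log M}+\frac{3d\log(K\lambda)}{m\log M}\Big)\log R .
\]
Choose first $\lambda$ and then $m$ so large that each fraction is at most $\delta/4$. This is possible because $K$ does not depend on $m$. The factor $(J+1)^2$ is absorbed by $R^{\delta/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}
We first bound the mixing time of a general transformation.

\begin{lemma}\label{lem:hardy}
Under Assumption A$(0)$, let $1\le R\le\infty$, let $\phi\in H^1_{\mathrm{loc}}(\R^d)$, and let $m$ be the Lebesgue mean of $\phi$ on the unit ball. Then
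\[
\int_{|x|\le R}(\phi-m)^2d\pi\le C\int_{|x|\le R}|A^{1/2}\nabla\phi|^2d\pi .
\]
\end{lemma}

\begin{proof}
It suffices to treat smooth $\phi$ and finite $R$. Put $\psi=\phi-m$. By the Poincar\'e and trace inequalities, the integrals of $\psi^2$ over the unit ball and over the unit sphere are at most $C\int_{|x|\le1}|\nabla\phi|^2$. Along each ray, integration by parts and Young's inequality give
\[
\int_1^R\psi^2r^{-1-\kappa}dr\le\frac2\kappa\psi(1)^2+\frac4{\kappa^2}\int_1^R(r\partial_r\psi)^2r^{-1-\kappa}dr .
\]
Integrate over directions, and use \eqref{eq:basic} and $|A^{1/2}\nabla\phi|^2=|\nabla\phi|^2+(x\cdot\nabla\phi)^2$.
\end{proof}

\begin{lemma}\label{lem:mix}
Under Assumption A$(0)$, let $R\ge1$ satisfy $\pi(|x|>R)\le\epsilon/2000$. If $\|\nabla(h^{-1})\,A^{1/2}\|\le K$ on $\{|x|\le R\}$, then $t_h(\epsilon)\le CK^2\log^2(1/\epsilon)$.
\end{lemma}

\begin{proof}
For $|w|\le1$, Lemma~\ref{lem:hardy} applied to $w\circ h^{-1}$ gives
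\begin{equation}\label{eq:wpi}
\Var_{\pi_h}(w)\le CK^2\int|\nabla w|^2d\pi_h+\epsilon/500 .
\end{equation}
Let $\rho_t$ be the density of $Y_t$ from a warm start, so that $v=\rho_t/\pi_h-1$ takes values in $[-1,1]$. Put $p=1+1/\log(1/\epsilon)$, $q=2/p\in[1,2]$ and $w=\sgn(v)|v|^{p/2}$. Norms below are taken under $\pi_h$, and $I(t)=\|v\|_p^p=\|w\|_2^2$.

Let $m=\int w\,d\pi_h$ and $\bar v=\sgn(m)|m|^q$. Then $|v-\bar v|\le q|w-m|(|w|+|m|)^{q-1}$. Since $v$ has mean zero, H\"older's inequality gives
\[
\|w\|_2^q=\|v\|_p\le2\|v-\bar v\|_p\le8\|w-m\|_2\|w\|_2^{q-1}.
\]
Thus $I\le64\Var_{\pi_h}(w)$. The usual $L^p$ dissipation inequality and \eqref{eq:wpi} now yield
\[
I'\le-\frac{4(p-1)}p\int|\nabla w|^2d\pi_h\le-\frac{c}{K^2\log(1/\epsilon)}\,(I-0.13\,\epsilon).
\]
Since $I(0)\le1$, we get $I(t)\le\epsilon/e=\epsilon^p$ at $t=CK^2\log^2(1/\epsilon)$. Then $\|v\|_1\le\|v\|_p\le\epsilon$.
\end{proof}

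\noindent\emph{Proof of (a).} By \eqref{eq:basic}, $L_{\mathrm{id}}\le C$. Apply Lemma~\ref{lem:mix} with $R=C\epsilon^{-1/\kappa}$ and $K=2R$.

\smallskip
\noindent\emph{Proof of (b).} Let $R=C_4\epsilon^{-1/\kappa}$ with $C_4$ large, and let $\delta$ be small. In this proof $X\lesssim Y$ means $X\le C_\delta R^{C\delta}Y$. The stated bound follows by decreasing $\delta$ at the end.

We first map the target to a truncated Poincar\'e ball. On $[0,2]$ put $s(r)=((1-r^2)^2+R^{-2})^{1/2}$, which is comparable to the function $s$ of Lemma~\ref{lem:crumple}. Let $\chi_+$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
\[
g(0)=0,\qquad g'(r)=s(r)^{-2}\,R^{-3\chi_+(R(r-1))}\qquad(0\le r\le2).
\]
The last factor creates a layer of very low density, which is used only in Theorem~\ref{thm:tula}(c). Continue $g$ smoothly to a bijection of $[0,\infty)$ with $g'>0$. Near $0$, $g$ is a smooth odd function, so $h_0(z)=g(|z|)\hat z$ is a smooth diffeomorphism. With $F$ from Lemma~\ref{lem:crumple}, our transformation is
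\[
h=h_0\circ F^{-1}.
\]

Let $\mathcal B=\{|z|\le1+3/R\}$. For $r\le1+3/R$ and $k=1,2$, direct calculation gives
\[
g\asymp r/s,\qquad\jb g\asymp1/s,\qquad|g^{(k)}|\lesssim s^{-1-k},\qquad|(\log g')^{(k)}|\lesssim s^{-k}.
\]
On $\{|z|\le1/2\}$, the derivatives of $h_0$ and of $\log\det\nabla h_0$ are bounded uniformly in $R$. On the rest of $\mathcal B$, $\nabla^kh_0$ is the sum of a term with values parallel to $z$, of size $\lesssim s^{-1-k}$, and of terms of size $\lesssim s^{-k}$. The matrix $A^{-1/2}$ contracts the radial direction by $1/\jb g\asymp s$. So $\|A(h_0)^{-1/2}\nabla^kh_0\|\lesssim s^{-k}$. Together with \eqref{eq:basic} and $\log\det\nabla h_0=\log g'+(d-1)\log(g/r)$, this gives
\[
\|\nabla^kf_{h_0}\|\lesssim s^{-k}\qquad\text{on }\mathcal B,\quad k=1,2 .
\]
Now $f_h=(f_{h_0}+\log|\det\nabla F|)\circ F^{-1}$. Lemma~\ref{lem:crumple} gives $\|\nabla^k\log|\det\nabla F|\|\lesssim s^{-k}$ and $\|\nabla^k(F^{-1})\|\lesssim s^{1-k\alpha}$ for $k=1,2$. By the chain rule,
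\begin{equation}\label{eq:smooth}
|\nabla f_h|\lesssim R^\alpha,\qquad\|\nabla^2f_h\|\lesssim R^{2\alpha}\qquad\text{on }F(\mathcal B).
\end{equation}
Since $g(1)\asymp R$, we can choose $C_4$ so that $\pi(|x|\ge g(1))\le\epsilon/6000$. Then \eqref{eq:smooth} gives $L_h(\epsilon)\lesssim R^{2\alpha}$.

For $|z|\le1$, the matrix $(\nabla h_0)^{-1}A(h_0)^{1/2}$ is symmetric, with eigenvalues $\jb g/g'\asymp s$ and $r/g\asymp s$. Hence $\|\nabla(h^{-1})A^{1/2}\|\lesssim s^\alpha\lesssim1$ on $\{|x|\le g(1)\}$. Lemma~\ref{lem:mix} gives $t_h(\epsilon)\le t_h(\epsilon/3)\lesssim1$, and (b) follows.

\smallskip
\noindent\emph{Proof of (c).} Choose $R=C\epsilon^{-1/\kappa}$ with $\pi(|x|\ge R)\le\epsilon$. The set $\{|x|\le CR\}$ has hyperbolic volume $O(R^{d-1})$. So $\{|x|\le2R\}$ is covered by $CR^{d-1}$ hyperbolic unit balls, and querying their centers reveals $u$ there. Let $\tilde u$ be $u$ multiplied by a smooth $[0,1]$-valued cutoff that equals $1$ on $\{|x|\le R\}$ and $0$ outside $\{|x|\le2R\}$.

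The density $\tilde\pi\propto e^{-f_0-\tilde u}$ is a multiple of $\pi_0$ plus a smooth compactly supported function. Its successive conditional distribution functions are therefore smooth, with positive densities. So the triangular (Knothe--Rosenblatt) map $h$ from $\mathcal N(0,I_d)$ to $\tilde\pi$ is a smooth diffeomorphism. Up to a constant, $f_h(y)=|y|^2/2+(u-\tilde u)(h(y))$. The second term vanishes when $|h(y)|\le R$, so $L_h(\epsilon)\le1$. It is bounded by $1$, so (F3) gives $t_h(\epsilon)\le C\log(1/\epsilon)$. \qed

\subsection{Proof of Theorem~\ref{thm:tula}}
\noindent\emph{Proof of (a).} We work on the event \eqref{eq:Lr}, with $U,V,D$ from \eqref{eq:UV} and $\rho_0=2\pi_h1_U$. TULA need not be reversible, so we compare it with the diffusion.

We first control $G=\gamma\sum_{k<n}|\nabla f_h(y_k)|^2$. Let $q(y,y')$ be the transition density of \eqref{eq:tula}, and let $\phi$ be the density of $\mathcal N(0,\frac{2\gamma}{1-\eta}I_d)$. Expand the square in $q$, and use
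\[
-\nabla f_h(y)\cdot(y'-y)\le f_h(y)-f_h(y')+\tfrac12L_h|y'-y|^2 .
\]
This gives
\[
q(y,y')\,e^{\gamma|\nabla f_h(y)|^2/4}\le(1-\eta)^{-d/2}\sqrt{\pi_h(y')/\pi_h(y)}\ \phi(y'-y).
\]
Multiply these bounds along the path. The square roots telescope, and Young's convolution inequality yields
\[
\E e^{G/4}\le2(1-\eta)^{-nd/2}\iint\sqrt{\pi_h(y)}\,\phi^{*n}(y'-y)\sqrt{\pi_h(y')}\,dy\,dy'\le2e^{nd}.
\]

Interpolate TULA by $\bar Y_{k\gamma+s}=y_k-s\nabla f_h(y_k)+\sqrt2(W_{k\gamma+s}-W_{k\gamma})$ for $0\le s\le\gamma$. Let $\mathsf Q$ be the law of $\bar Y$ on $[0,n\gamma]$, and let $\mathsf Q_0$ be the law of \eqref{eq:diff}. Both drifts have linear growth, so these laws are equivalent. Under $\mathsf Q$, Girsanov's formula reads $\log(d\mathsf Q/d\mathsf Q_0)=M+\frac12[M]$. Here $M$ is the terminal value of a continuous local martingale with quadratic variation
\[
[M]=\frac12\int_0^{n\gamma}|\nabla f_h(\bar Y_s)-\nabla f_h(y_{\lfloor s/\gamma\rfloor})|^2ds\le\eta^2\Big(\frac G3+2H\Big),
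\]
where $H=\gamma^{-2}\sum_{k<n}\int_0^\gamma|W_{k\gamma+s}-W_{k\gamma}|^2ds$. The variable $H$ is a sum of $nd$ independent copies of $\int_0^1(W'_s)^2ds$, with $W'$ a scalar Brownian motion. Jensen's inequality gives $\E e^{H/4}\le2^{nd/2}$. Also $\E e^{M-[M]/2}\le1$.

Let $\ell=\log(8/\epsilon)$. By Markov's inequality, outside an event of probability $4e^{-\ell}=\epsilon/2$ we have $G,H\le4(nd+\ell)$ and $M\le\frac12[M]+\ell$. There $\log(d\mathsf Q/d\mathsf Q_0)\le10dn\eta^2+4\ell$. By \eqref{eq:DG},
\[
\PP(y_n\in V)\le\frac\epsilon2+2\exp\Big(10dn\eta^2+4\ell-\frac{D^2}{4n\gamma}\Big).
\]
Accuracy $\epsilon$ makes the left side at least $\epsilon$. Hence $L_hD^2\le4n\eta\,(10dn\eta^2+5\ell)$. By \eqref{eq:Lr}, $L_hD^2\ge c\epsilon^{-2/\kappa}$, which proves the main inequality and the bound $n\ge c\epsilon^{-1/\kappa}$. If $n\eta^2\le\epsilon^2$, it gives $n\eta\ge c\epsilon^{-2/\kappa}/\log(1/\epsilon)$, and we conclude with $n=(n\eta)^2/(n\eta^2)$.

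\smallskip
\noindent\emph{Proof of (b).} By Lemma~\ref{lem:mix}, the diffusion has error at most $\epsilon/2$ at time $t=C\epsilon^{-2/\kappa}\log^2(1/\epsilon)$. The gradient of $f$ is bounded and Lipschitz. So for $\gamma=t/n\le1$, (F2) bounds the distance between the laws of $Y_t$ and $y_n$ by $\sqrt{Ct\gamma}$. Take $n=\lceil C t^2\epsilon^{-2}\rceil$ with $C$ large.

\smallskip
\noindent\emph{Proof of (c).} We keep the notation of the proof of Theorem~\ref{thm:upper}(b). Multiply $F$ by a constant $\lesssim R^\alpha$, which does not change the cost. By \eqref{eq:smooth} and Lemma~\ref{lem:crumple}, we can arrange that $|\nabla f_h|\le1$ and $\|\nabla^2f_h\|\le1$ on $F(\mathcal B)$, and that $\|(\nabla F)^{-1}\|\le1/R$ for $1\le|z|\le1+3/R$. The diffusion then has error at most $\epsilon/3$ at a time $t$ with $1\le t\lesssim R^{2\alpha}$. For small $\delta$ we have $t\le C_\delta R^2$. We may assume that $\epsilon$ is small in terms of $\delta$, since otherwise the identity map satisfies both claims with a larger $C_\delta$.

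Let $\Omega_j=F(\{|z|<1+j/R\})$. For $j=0,1,2$, the distance from $\Omega_j$ to the complement of $\Omega_{j+1}$ is at least $1$. On the layer $\Omega_3\setminus\Omega_1$ we have $g'\le1/R$. So $h$ maps this layer to a shell of radius comparable to $R$ and of thickness at most $2R^{-2}$. Therefore
\[
\pi_h(\Omega_3\setminus\Omega_1)\le C\epsilon R^{-3}.
\]

Let $T$ be the exit time of $Y$ from $\Omega_2$. The drift is at most $1$ on the layer. So after reaching $\partial\Omega_2$, the diffusion spends expected time at least $c$ in the layer during the next unit of time. Its law is at most $2\pi_h$ at all times. Hence
\[
\PP(T\le t)\le2\pi_h(\R^d\setminus\Omega_0)+C(t+1)\,\pi_h(\Omega_3\setminus\Omega_1)\le\epsilon/3 .
\]
On $\Omega_2$ the gradient $\nabla f_h$ is $2$-Lipschitz. For points less than $1$ apart this follows from the Hessian bound on $\Omega_3$, and for other points from the gradient bound. By (F2), the diffusion and the interpolated chain, both stopped on leaving $\Omega_2$, are within total variation $\sqrt{Ct\gamma}$ on $[0,t]$. So the laws of $Y_t$ and $y_n$ are within $\sqrt{Ct\gamma}+\epsilon/3$. Take $n=\lceil Ct^2\epsilon^{-2}\rceil\lesssim R^{4\alpha}\epsilon^{-2}$ and $\gamma=t/n$. \qed

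\subsection{Proofs for Sections~\ref{sec:ito} and~\ref{sec:example}}

\begin{proof}[Proof of Proposition~\ref{prop:ito}]
We have $\operatorname{div}A=(d+1)x$ and $A\nabla f_0=(d+\kappa)x$. So the generator of \eqref{eq:ito} is $\mathcal L\phi=\pi^{-1}\operatorname{div}(\pi A\nabla\phi)$. The coefficients have linear growth, so the process does not explode and is reversible for $\pi$. Lemma~\ref{lem:hardy} with $R=\infty$ gives a spectral gap. The error from a warm start is therefore at most $\epsilon/2$ at $t=C\log(1/\epsilon)$.

Put $\Psi(x)=(\nabla u(x),\,x\cdot\nabla u(x))\in\R^{d+1}$. Then (F2) applies to \eqref{eq:ito} and its discretization, with $\Sigma(x)=[\,I_d\ \ x\,]$ and $|\Delta_s|=|\Psi(X_s)-\Psi(X_{\gamma\lfloor s/\gamma\rfloor})|$. We have $|\Psi|=|A^{1/2}\nabla u|\le1$. For a unit vector $e$, the derivative of $\Psi$ along $A^{1/2}e$ has norm at most
\[
|A^{1/2}\nabla^2u\,A^{1/2}e|+|A^{1/2}\nabla u|\le2 .
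\]
So $\Psi$ is $2$-Lipschitz for $\dH$.

The operator $\mathcal L$ is the hyperbolic Laplacian plus the drift $(1-\kappa-d)x-A\nabla u$, whose hyperbolic length is bounded. The function $\phi=\cosh\dH(\cdot,x')$ has hyperbolic Laplacian $d\cdot\phi$ and gradient of length at most $\phi$. Hence $\mathcal L\phi\le C\phi$, and for $s\le\gamma\le1$,
\[
\E\dH(X_{k\gamma+s},X_{k\gamma})^2\le2(e^{C\gamma}-1)\le C\gamma .
\]
By (F2) the discretization error is at most $\sqrt{Ct\gamma}$. So $\lceil Ct^2\epsilon^{-2}\rceil$ steps suffice.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
In this proof all constants depend only on $\kappa$. Fix $y$ and a unit vector $v$, and suppose that $s=|h(y)|\ge2$. Choose an orthonormal basis and numbers $a_1,a_2,b_1,b_2$ such that
\[
h(y)=se_1,\qquad\partial_vh(y)=sa_1e_1+a_2e_2,\qquad e_1\cdot\partial_v^2h(y)=sb_1,\qquad e_2\cdot\partial_v^2h(y)=b_2 .
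\]
Put $M=a_1^2+a_2^2+|b_1|+|b_2|$. For $t\in[-1,1]$, let $Q_t$ have columns
\[
q_1=\sqrt{1-t^2/s^2}\,e_1-\frac ts\,e_2,\qquad q_2=\frac ts\,e_1+\sqrt{1-t^2/s^2}\,e_2,\qquad q_i=e_i\quad(i\ge3).
\]
We compute $\partial_v^2f_h^{Q_t}(y)$ term by term. The terms with $i\ge3$ vanish, since $\varphi'(0)=0$ and $q_i\cdot\partial_vh=0$. The term $i=1$ equals $(1+\kappa)(b_1-a_1^2)+O(M/s^2)$. The Jacobian term does not depend on $t$. Hence, for a number $m$ independent of $t$,
\[
\partial_v^2f_h^{Q_t}(y)=m+P(t)+O(M/s^2),\qquad P(t)=\varphi''(t)(ta_1+a_2)^2+\varphi'(t)(tb_1+b_2).
\]

The rational function $P$ is constant only if $M=0$. Indeed, $\varphi''$ has a double pole at $t=\mathrm i$, whose cancellation forces $a_1=a_2=0$. The simple pole of $\varphi'$ then forces $b_1=b_2=0$. By homogeneity and compactness, the oscillation of $P$ on $[-1,1]$ is at least $cM$. The hypothesis gives $cM\le2L+CM/s^2$. So $M\le CL$ once $s\ge s_\kappa$, for a constant $s_\kappa$.

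Since $|\partial_v\hat h(y)|=|a_2|/s$, we obtain $\|\nabla\hat h\|\le C\sqrt L/|h|$ wherever $|h|\ge s_\kappa$. Apply Lemma~\ref{lem:area} to the whole sphere, with $R=s_\kappa+2C\sqrt L\,r$ and $B=\{|y-y_0|\le r\}$. For at least half of all directions, the ray beyond radius $R$ misses $h(B)$. The Haar average of $\pi^Q$ is rotation invariant and has the same radial law as $\pi^{I_d}$. The claim follows.
\end{proof}

\begin{thebibliography}{HMBE24}

\bibitem[BGL14]{BGL14} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[BL09]{BL09} S.~G. Bobkov and M.~Ledoux. Weighted Poincar\'e-type inequalities for Cauchy and other convex measures. \emph{Ann. Probab.}, 37(2):403--427, 2009.

\bibitem[BM26]{BM26} M.~Bre\v{s}ar and A.~Mijatovi\'c. Diffeomorphic Markov chain Monte Carlo: fast mixing for heavy-tailed distributions. arXiv:2608.04284, 2026.

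\bibitem[CEL+21]{CEL21} S.~Chewi, M.~A. Erdogdu, M.~Li, R.~Shen and M.~Zhang. Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev. arXiv:2112.12662, 2021.

\bibitem[CGR10]{CGR10} P.~Cattiaux, A.~Guillin and C.~Roberto. Poincar\'e inequality and the $L^p$ convergence of semi-groups. \emph{Electron. Commun. Probab.}, 15:270--280, 2010.

\bibitem[Dal17]{Dal17} A.~S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{J. R. Stat. Soc. Ser. B}, 79(3):651--676, 2017.

\bibitem[Dav92]{Dav92} E.~B. Davies. Heat kernel bounds, conservation of probability and the Feller property. \emph{J. Anal. Math.}, 58:99--119, 1992.

\bibitem[GLRY26]{GLRY26} S.~Grazzi, S.~Liu, G.~O. Roberts and J.~Yang. Sub-Cauchy sampling: escaping the dark side of the moon. arXiv:2601.11066, 2026.

\bibitem[GV73]{GV73} F.~W. Gehring and J.~V\"ais\"al\"a. Hausdorff dimension and quasiconformal mappings. \emph{J. London Math. Soc. (2)}, 6:504--512, 1973.

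\bibitem[HBE22]{HBE22} Y.~He, K.~Balasubramanian and M.~A. Erdogdu. Heavy-tailed sampling via transformed unadjusted Langevin algorithm. arXiv:2201.08349, 2022.

\bibitem[HFBE24]{HFBE24} Y.~He, T.~Farghly, K.~Balasubramanian and M.~A. Erdogdu. Mean-square analysis of discretized It\^o diffusions for heavy-tailed sampling. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem[Hir76]{Hir76} M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.

\bibitem[HMBE24]{HMBE24} Y.~He, A.~Mousavi-Hosseini, K.~Balasubramanian and M.~A. Erdogdu. A separation in heavy-tailed sampling: Gaussian vs.\ stable oracles for proximal samplers. arXiv:2405.16736, 2024.

\bibitem[HZ25]{HZ25} Yuchen He and C.~Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200, 2025.

\bibitem[JG12]{JG12} L.~T. Johnson and C.~J. Geyer. Variable transformation to obtain geometric ergodicity in the random-walk Metropolis algorithm. \emph{Ann. Statist.}, 40(6):3050--3076, 2012.

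\bibitem[JKYB20]{JKYB20} P.~Jaini, I.~Kobyzev, Y.~Yu and M.~Brubaker. Tails of Lipschitz triangular flows. In \emph{International Conference on Machine Learning}, 2020.

\bibitem[Mey10]{Mey10} D.~Meyer. Snowballs are quasiballs. \emph{Trans. Amer. Math. Soc.}, 362:1247--1300, 2010.

\bibitem[MFH+23]{MFH23} A.~Mousavi-Hosseini, T.~Farghly, Y.~He, K.~Balasubramanian and M.~A. Erdogdu. Towards a complete analysis of Langevin Monte Carlo: beyond Poincar\'e inequality. arXiv:2303.03589, 2023.

\bibitem[MFY26]{MFY26} F.~Milinanni, T.~Farghly and J.~Yang. Rapid mixing of stereographic MCMC for heavy-tailed sampling. arXiv:2610.18513, 2026.

\bibitem[Nas54]{Nas54} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60(3):383--396, 1954.

\bibitem[RW01]{RW01} M.~R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.}, 185(2):564--603, 2001.

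\bibitem[TLEB26]{TLEB26} E.~Tam, Q.~Liu, B.~Engelhardt and R.~Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.

\bibitem[V\"ai71]{Vai71} J.~V\"ais\"al\"a. \emph{Lectures on $n$-Dimensional Quasiconformal Mappings}. Lecture Notes in Mathematics 229, Springer, 1971.

\bibitem[Y{\L}R24]{YLR24} J.~Yang, K.~{\L}atuszy\'nski and G.~O. Roberts. Stereographic Markov chain Monte Carlo. \emph{Ann. Statist.}, 52, 2024.

\bibitem[ZMS23]{ZMS23} B.~J. Zhang, Y.~M. Marzouk and K.~Spiliopoulos. Transport map unadjusted Langevin algorithms: learning and discretizing perturbed samplers. arXiv:2302.07227, 2023.

\end{thebibliography}

\end{document}
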